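# Moving links locally: an approximation scheme for social power on reversible minor-free networks with homogeneous stubbornness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an external influencer who links to $K$ agents of a Friedkin–Johnsen (FJ) network in order to maximize her social power. We ask on which topologies she can come arbitrarily close to the optimum by moving a few links at a time. The agents are assumed equally stubborn, and the weight matrix is assumed reversible with respect to the population weights used to average opinions (symmetric, for the plain average). If the graph excludes a fixed minor, every set of links that cannot be improved by moving $p$ of them attains a fraction $1-\epsilon$ of the maximum social power. Here $p$ depends only on $\epsilon$ and the excluded minor. The same set minimizes the absorption time of the associated Markov chain within a factor $1+\epsilon$, without extra links. This yields a polynomial-time approximation scheme for both objectives. Our bound on $p$ is polynomial in $1/\epsilon$ for planar graphs and doubly exponential in general. Conversely, on every class of connected graphs that excludes no minor, and for every $p$, suitable link and population weights produce local optima that lose a constant fraction of the social power, or an arbitrarily large factor in absorption time.

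## 1 Introduction

In averaging models of opinion formation, such as the FJ model [1], leadership can be measured by social power: the share of the group's final opinion that is due to one agent's initial opinion [2]. Wang, Xing, Yi, Cao and Johansson [3] asked how an outside influencer should spend a budget of $K$ links to maximize this share. They proved that the objective is monotone and submodular, so the greedy algorithm attains $1-1/e$ of the optimum. They also solved the problem on rank-one networks, and on symmetric rings when $K=2$. The guarantee $1-1/e$ is likewise standard for the related problems of opinion maximization and stubborn agent placement [4,5]. These results leave open which topologies allow a nearly optimal choice for every budget.

A second line of research concerns hitting times. With homogeneous stubbornness, the power left to the regular agents is proportional to the absorption time of a Markov chain [3]. When stubbornness is very low, every set of links gives the influencer almost all the power, and only a guarantee on the absorption time distinguishes good choices from bad ones. Known guarantees for objectives of this type bound a decrease in hitting time [6,7], exceed the budget by a logarithmic factor [8], or depend on the instance [9]. For a related trace objective, an approximation scheme is known on graphs of bounded treewidth [10]. To our knowledge, none was known for social power or absorption time on planar graphs.

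The closest work in method uses graph separators to analyze local search [11,12]. In particular, Cohen-Addad, Klein and Mathieu [13] obtained an approximation scheme for $k$-median on minor-free graphs. There, each client uses one nearest center, and contracting the Voronoi cells produces a minor that records which centers interact. In opinion dynamics every link can affect every agent, and all pairs of links can interact even on a star.

In this paper we compare two sets of links through the difference of two electrical flows. Throughout, stubbornness is homogeneous and the weights are reversible (Assumption 1). The contributions are the following.

- On graphs that exclude a fixed minor, local search is a polynomial-time approximation scheme for social power and absorption time simultaneously, with exactly $K$ links. The number of links moved at a time does not depend on the network size, budget, weights or stubbornness (Theorem 1).
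- The main tool splits a flow in a minor-free graph into exchanges of boundedly many links, with almost no increase in energy (Proposition 2).
- On planar graphs, a local optimum for moves of $O(\sigma^{-4})$ links is at least as good as every set of $(1-\sigma)K$ links (Theorem 2).
- When population weights are arbitrary, the classes of connected graphs on which local optima approach the global optimum are exactly those that exclude a minor (Theorem 3 and Corollary 1).

Section 2 states the problem. Section 3 develops tools valid on all graphs, Section 4 gives the main theorems, and Section 5 contains examples. The longer proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. The indicator vector of $S$ is $\mathbf 1_S$, and $D_S=\operatorname{diag}(\mathbf 1_S)$. The complete graph on $h$ vertices is $\mathsf K_h$. Constants in $O_h(\cdot)$ depend only on $h$.

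## 2 Preliminaries and problem formulation

### 2.1 FJ model

The agents $V=[n]$ have a common stubbornness $\theta\in[0,1)$ and update their opinions by
$$\mathbf x(t+1)=aW\mathbf x(t)+\theta\,\mathbf x(0),\qquad a:=1-\theta,$$
where $W$ is row-stochastic. The group opinion is averaged with population weights $\mu_i>0$, where $\sum_i\mu_i=n$.

**Assumption 1.** All agents have stubbornness $\theta$, the matrix $W$ is irreducible, and $\mu_iW_{ij}=\mu_jW_{ji}$ for all $i,j$.

For the plain average $\boldsymbol\mu=\mathbf 1$ used in [3], the last condition says that $W$ is symmetric. It also holds for neighbor averaging on any weighted undirected graph, with $\mu_i$ proportional to the degree. The graph $\mathcal G$ joins $i\ne j$ when $W_{ij}>0$. Self-weights are unrestricted.

### 2.2 Problem formulation

As in [3], a fully stubborn agent $0$ links to a set $S\subseteq V$. Each agent of $S$ gives her the weight $\omega\in(0,1]$ and scales its other weights by $1-\omega$. We require $S\neq\emptyset$ if $\theta=0$. Put $H(S)=a(I-\omega D_S)W$. The social power and the mean absorption time are
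$$\mathrm{sp}_0(S)=\frac{1+a\omega\,\boldsymbol\mu^\top(I-H(S))^{-1}\mathbf 1_S}{n+1},\qquad \tau(S)=\frac1n\boldsymbol\mu^\top(I-H(S))^{-1}\mathbf 1 .$$
Since $(I-H(S))\mathbf 1=\theta\mathbf 1+a\omega\mathbf 1_S$,
$$1-\mathrm{sp}_0(S)=\frac{n\theta}{n+1}\,\tau(S). \tag{1}$$

**Problem.** Given $K\in[n]$, minimize $\tau(S)$, and thereby maximize $\mathrm{sp}_0(S)$, subject to $|S|=K$.

The optimal values are denoted by $\tau^\ast$ and $\mathrm{sp}_0^\ast$. Using fewer links does not help, by Lemma 1(d) below.

**Definition 1 (Stable set).** Let $|S|=K$. A *$p$-neighbor* of $S$ is a set $S'$ with $|S'|=K$ and $|S'\setminus S|\le p$. The set $S$ is *$p$-stable* if $\tau(S')\ge\tau(S)$ for all its $p$-neighbors.

### 2.3 Graph minors

A minor of a graph is obtained by deleting vertices and edges and contracting edges. Planar graphs have no $\mathsf K_5$ minor. Classes of bounded genus or bounded treewidth also exclude some $\mathsf K_h$. We take $h\ge3$, so that attaching leaves creates no $\mathsf K_h$ minor. We use two facts about a simple graph with $N$ vertices and no $\mathsf K_h$ minor.

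**(M1)** [14] It has at most $d_hN$ edges, where $d_h$ depends only on $h$.

**(M2)** [15] For any nonnegative vertex weights, one can remove at most $h^{3/2}\sqrt N$ vertices so that each remaining component has at most half of the total weight.

## 3 Results for general graphs

Assumption 1 holds throughout this section, and the topology is arbitrary.

### 3.1 Connection between social power and electrical energy

We use the classical correspondence between reversible chains and electrical networks [16]. Give each edge $ij$ of $\mathcal G$ the resistance $1/(a\mu_iW_{ij})$. Attach to each agent $i$ a *link leaf*, through the resistance $(1-\omega)/(\omega\mu_i)$. If $\theta>0$, also attach a *ground leaf*, through the resistance $1/(\theta\mu_i)$. The ground leaves and the link leaves of $S$ are *open* for $S$. The other link leaves are *closed*. The word "leaf" always refers to one of these attached nodes.

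A flow $f$ is an antisymmetric function on oriented edges, and $\partial f(x)$ is its net outflow at node $x$. With $R_e$ the resistance of edge $e$, put $\langle f,g\rangle=\sum_eR_ef(e)g(e)$ and $\|f\|^2=\langle f,f\rangle$.

**Lemma 1.** For each $S$ there are a flow $f_S$ and a potential $u_S\ge0$, vanishing on open leaves, with the following properties.

(a) $\partial f_S(i)=\mu_i$ at every agent, $\partial f_S<0$ at the link leaves of $S$, and $\partial f_S=0$ at closed leaves.

(b) $\langle f_S,g\rangle=\sum_xu_S(x)\,\partial g(x)$ for every flow $g$.

(c) The energy $F(S):=\|f_S\|^2$ satisfies $\tau(S)=1+aF(S)/n$.

(d) If $\partial g(i)=\mu_i$ at every agent and $\partial g\ge0$ at closed leaves, then $\|g\|^2\ge F(S)$.

(e) If $\theta>0$, then $\|f_S-f_\emptyset\|^2=F(\emptyset)-F(S)$ and
$$\mathrm{sp}_0(S)=\frac{1+\theta a\,(F(\emptyset)-F(S))}{n+1}.$$

**Proof.** Let $\mathbf t=(I-H(S))^{-1}\mathbf 1\ge\mathbf 1$ and $\mathbf u=(\mathbf t-\mathbf 1)/a=(I-\omega D_S)W\mathbf t$. Put $q_i=\omega\mu_i[W\mathbf t]_i$ for $i\in S$, and $q_i=0$ otherwise. From $W\mathbf t=\mathbf 1+aW\mathbf u$ we obtain
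$$\theta\mu_iu_i+\sum_ja\mu_iW_{ij}(u_i-u_j)+q_i=\mu_i,\qquad u_i=\frac{1-\omega}{\omega\mu_i}\,q_i\quad(i\in S). \tag{2}$$
Let $f_S$ send $\theta\mu_iu_i$ from $i$ to its ground leaf, $a\mu_iW_{ij}(u_i-u_j)$ to $j$, and $q_i$ to its link leaf. This gives (a).

Extend $\mathbf u$ to $u_S$ by $0$ on open leaves and by $u_i$ on a closed leaf at $i$. Then $R_{xy}f_S(x,y)=u_S(x)-u_S(y)$ on every edge, and summation by parts gives (b). Hence $F(S)=\boldsymbol\mu^\top\mathbf u$, which gives (c).

In (d), we have $\langle f_S,g\rangle\ge F(S)$ by (b), so $\|g\|^2\ge2\langle f_S,g\rangle-\|f_S\|^2\ge F(S)$. Part (e) follows from $\langle f_S,f_\emptyset\rangle=F(S)$, $F(\emptyset)=n/\theta$ and (1). $\square$

### 3.2 Algorithm design

**Algorithm 1** (Local search). *Input:* an instance, an integer $p$ and an accuracy $\epsilon$.

1. Choose any $S_0$ with $|S_0|=K$, and set $S\leftarrow S_0$.
2. Repeat $\lceil4K\ln(2(n+1)\tau(S_0)/\epsilon)\rceil$ times: replace $S$ by a $p$-neighbor of smallest $\tau$.
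3. Return $S$.

Each iteration solves at most $(n+1)^{2p}$ linear systems. For rational data, $\log\tau(S_0)$ is polynomial in the input length. The algorithm therefore runs in polynomial time for fixed $p$ and $\epsilon$.

### 3.3 Comparing two sets of links

Fix $S$ with $|S|=K$, and a nonempty set $O$ with $|O|\le K$. Discard the link leaves of agents outside $S\cup O$. Call the link leaves of $S\setminus O$ *sources* and those of $O\setminus S$ *sinks*. We name them after their agents. All other leaves are *free*.

A *transfer* is a flow $\phi$ with $\partial\phi=0$ at every agent. Its *gain* is
$$\ell(\phi):=-\langle f_S,\phi\rangle=-\sum_{o\text{ sink}}u_S(o)\,\partial\phi(o).$$
The transfer $\delta=f_O-f_S$ emits $q_s:=\partial\delta(s)>0$ at each source and absorbs $q_o:=-\partial\delta(o)>0$ at each sink. Moreover,
$$F(S)-F(O)=2\ell(\delta)-\|\delta\|^2. \tag{3}$$

**Definition 2 (Move).** Fix a tolerance $\eta\in[0,1/100]$. A *move* $(A,B,\phi)$ consists of a set $A$ of sources, a set $B$ of sinks with $|B|\le|A|$, and a transfer $\phi$ such that

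- $\partial\phi(s)\ge(1-2\eta)q_s$ for every $s\in A$;
- $\partial\phi(o)=0$ for every sink $o\notin B$.

Its *size* is $|A|$. It is *$\sigma$-slack* if $|B|\le(1-\sigma)|A|$, $\partial\phi(s)=q_s$ on $A$, and $\partial\phi\le0$ on $B$. A family of moves is *disjoint* if its sets $A$ are pairwise disjoint.

Let $\Delta_p(S)\ge0$ be the largest decrease of $F$ over the $p$-neighbors of $S$.

**Lemma 2.** Every disjoint family of moves $(A_j,B_j,\phi_j)$ of size at most $p$ satisfies
$$2\sum_j\ell(\phi_j)\le\frac1{1-2\eta}\sum_j\|\phi_j\|^2+K\Delta_p(S).$$

**Proof.** Put $c=1/(1-2\eta)$. Choose $A'\subseteq A_j$ with $|A'|=|B_j|$. Lemma 1(d) applies to the $p$-neighbor $(S\setminus A')\cup B_j$ and the flow $f_S+c\phi_j$. Thus
$$F(S)-\Delta_p(S)\le F(S)-2c\,\ell(\phi_j)+c^2\|\phi_j\|^2,$$
so $2\ell(\phi_j)\le c\|\phi_j\|^2+\Delta_p(S)$. At most $K$ moves have $A_j\ne\emptyset$, and the others have zero gain. $\square$

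In view of (3), we want to replace $\delta$ by small moves with nearly the same total gain and energy. Splitting $\delta$ uses some sinks more than once, so the budget needs some slack. The next proposition creates it, apart from moves that are already small. It adapts to flows the treatment of isolated regions in [13].

**Proposition 1.** Let $|O|=K$, $\eta>0$ and $\sigma=\eta^6/256$. There is a disjoint family of moves $(A_j,B_j,\phi_j)$ of nonnegative gain, each either $\sigma$-slack or of size at most $1/\sigma$, such that
$$\sum_j\ell(\phi_j)\ge(1-\eta)\ell(\delta),\qquad\sum_j\|\phi_j\|^2\le(1+3\eta)^2\|\delta\|^2 .$$

Appendix A contains the proof.

## 4 Results for minor-free and planar graphs

### 4.1 Minor-free graphs

The topology enters only through the following proposition.

**Proposition 2.** For all $h\ge3$, $\eta\in(0,1/100]$ and $\sigma\in(0,1)$ there is an integer $p$ with the following property. Let Assumption 1 hold, let $\mathcal G$ have no $\mathsf K_h$ minor, and let $(A,B,\xi)$ be a $\sigma$-slack move. Then there is a disjoint family of moves $(A_j,B_j,\phi_j)$ of size at most $p$, with $A_j\subseteq A$, such that
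$$\sum_j\ell(\phi_j)\ge(1-\eta)\ell(\xi),\qquad\sum_j\|\phi_j\|^2\le(1+\eta)^2\|\xi\|^2 .$$

The proof separates $\xi$ into two parts. The first passes through nodes at which many sources meet many sinks. A small move can correct its imbalance at such a node by spreading it over many sources, which is cheap because energy is quadratic. In the second part no such node remains, and the graph recording which source reaches which sink turns out to have small separators.

**Theorem 1.** For all $h\ge3$ and $\epsilon\in(0,1)$ there is an integer $p\le\exp\exp(O_h(\epsilon^{-7}))$ with the following property. Let Assumption 1 hold and let $\mathcal G$ have no $\mathsf K_h$ minor. For every $K\in[n]$, $\theta\in[0,1)$ and $\omega\in(0,1]$, every $p$-stable set $S$ satisfies
$$\tau(S)\le(1+\epsilon)\tau^\ast,\qquad \mathrm{sp}_0^\ast-\mathrm{sp}_0(S)\le\epsilon\min\{\mathrm{sp}_0^\ast,\,1-\mathrm{sp}_0^\ast\}.$$
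The output of Algorithm 1 satisfies the same inequalities.

Proposition 2 and Theorem 1 are proved in Appendix B.

**Remark 1.** Unless $\mathrm P=\mathrm{NP}$, there is neither an exact polynomial algorithm on planar graphs nor an approximation scheme on all graphs. This follows from the vertex cover reduction of [4]. On a cubic graph, take $\boldsymbol\mu=\mathbf 1$, $\theta=1/2$, $\omega=1$ and weights $1/3$. By (2), $F(S)\ge n-K+e(S)/3$, where $e(S)$ counts the uncovered edges, with equality if $e(S)=0$. Vertex cover is NP-hard on cubic planar graphs [17]. When $K\ge n/2$ is the minimum cover size, relative error $\epsilon$ in either objective gives $e(S)=O(\epsilon n)$, and hence a cover of size $(1+O(\epsilon))K$. Finding such a cover is NP-hard on cubic graphs for small fixed $\epsilon$ [18].

### 4.2 Planar graphs

On planar graphs the splitting is exact, and much smaller moves suffice.

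**Theorem 2.** There is an absolute constant $C$ such that the following hold whenever Assumption 1 holds and $\mathcal G$ is planar.

(a) If $\sigma\in(0,1)$ and $p\ge C\sigma^{-4}$, every $p$-stable set $S$ satisfies $\tau(S)\le\tau(O)$ and $\mathrm{sp}_0(S)\ge\mathrm{sp}_0(O)$ for all nonempty $O$ with $|O|\le(1-\sigma)K$.

(b) The conclusions of Theorem 1 hold with $p=\lceil C\epsilon^{-24}\rceil$.

### 4.3 Necessity of an excluded minor

**Theorem 3.** Let $\mathcal C$ be a class of connected graphs such that every complete graph is a minor of some member. Fix $\omega\in(0,1]$, $p\ge1$ and $\Lambda>1$. Each of the following occurs for some $p$-stable set $S$ in some instance satisfying Assumption 1, with $\mathcal G\in\mathcal C$ and suitable $W$, $\boldsymbol\mu$, $\theta$ and $K$:
$$\text{(a)}\quad\tau(S)>\Lambda\,\tau^\ast;\qquad\qquad\text{(b)}\quad\mathrm{sp}_0(S)<0.84\,\mathrm{sp}_0^\ast .$$
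If $\mathcal C$ is the class of all connected graphs, one can take $\boldsymbol\mu=\mathbf 1$.

Theorems 2 and 3 are proved in Appendix C. Theorems 1 and 3 together classify the topologies.

**Corollary 1.** Let $\mathcal C$ be a class of connected graphs. Consider all instances on $\mathcal C$ that satisfy Assumption 1, with arbitrary population weights. The following are equivalent.

1. Some complete graph is a minor of no member of $\mathcal C$.
2. For every $\epsilon>0$ there is $p$ such that all $p$-stable sets satisfy $\mathrm{sp}_0(S)\ge(1-\epsilon)\mathrm{sp}_0^\ast$.
3. There are $p$ and $\Lambda$ such that all $p$-stable sets satisfy $\tau(S)\le\Lambda\tau^\ast$.

## 5 Examples

**Example 1 (Rings).** Place the agents on a cycle, let $\boldsymbol\mu=\mathbf 1$, and let $W$ be symmetric and irreducible, with $W_{ij}=0$ at cyclic distance greater than $d$. The graph has treewidth at most $2d$, and hence no $\mathsf K_{2d+2}$ minor. For fixed $d$, Theorem 1 applies to every budget. The weights need not be circulant or decrease with distance.

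**Example 2 (Hitting times).** For $\theta=0$ and $\omega=1$, the quantity $F(S)/n$ is the expected hitting time of $S$ for a stationary reversible random walk, the objective studied in [7]. By (B.3) below, on a graph with no $\mathsf K_h$ minor every $p$-stable set minimizes it within a factor $1+\epsilon$, using exactly $K$ vertices.

**Example 3 (Reversibility cannot be dropped).** Fix $\theta,\omega\in(0,1)$. Take two groups $X,Y$ of $m$ agents each, and two relays. Group $X$ listens only to the first relay, which listens equally to all of $Y$. Group $Y$ listens only to the second, which listens equally to all of $X$. The underlying graph is planar.

Let $K=m+2$. Link both relays, a fraction $x$ of $X$ and a fraction $1-x$ of $Y$. Put $\alpha=1-\omega x$, $\beta=1-\omega(1-x)$ and $c=a^2(1-\omega)$. The mean absorption time from $X$ is
$$t_X=\frac{1+(a+c)\alpha+ac\,\alpha\beta}{1-c^2\alpha\beta},$$
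and $t_Y$ is obtained by exchanging $\alpha$ and $\beta$. Since $\alpha+\beta$ is constant, $t_X+t_Y$ has positive slope at $x=0$, where also $t_X>t_Y$.

Give the agents of $X$ and $Y$ the population weights $1+\kappa$ and $1-\kappa$, for a small fixed $\kappa>0$. Unlinking a relay increases $\tau$ by $\Omega(1)$, while moving $p$ other links changes it by $O(p/m)$. So $x=0$ is $p$-stable for large $m$. It is nevertheless worse than $x=1$ by a factor bounded away from $1$, independently of $p$.

## 6 Conclusion

For equally stubborn agents on a reversible network that excludes a fixed minor, moving boundedly many links at a time brings the influencer arbitrarily close to her best social power and her best absorption time. With arbitrary population weights, no other class of topologies has this property. The bounds on $p$ are far too large for practical use, and we do not know whether a bound polynomial in $1/\epsilon$ holds for every excluded minor. Nonreversible weights and heterogeneous stubbornness are not covered. For the former, Example 3 shows that a different algorithm would be needed.

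## Appendix A. Proofs for Subsection 3.3

Once the edges are oriented, flows are vectors, and inequalities between them are entrywise. A nonnegative transfer is a sum of flows along directed leaf-to-leaf paths and directed cycles. We always discard the cycles. We repeatedly use that
$$g_j\ge0\ \text{ and }\ \sum_jg_j\le g\quad\Longrightarrow\quad\sum_j\|g_j\|^2\le\|g\|^2. \tag{A.1}$$

**Proof of Proposition 1.** Orient the edges so that $\delta\ge0$, and decompose $\delta$ into paths. For a source $s$ and a sink $o$, let $\delta_{so}$ be the sum of the paths from $s$ to $o$, and $x_{so}$ their total value. The *load* of a collection of weighted walks on an edge is the total value of their traversals of that edge, in either direction.

*Step 1: matched pairs.* Call $s$ and $o$ *matched* if $x_{so}\ge(1-\eta)\max\{q_s,q_o\}$. No leaf is in two matched pairs. Each pair gives a move $(\{s\},\{o\},\delta_{so})$ of gain at least $(1-\eta)u_S(o)q_o$. Let $\delta'$ be the sum of these $\delta_{so}$. Let $A$ and $B_0$ be the unmatched sources and sinks, and put $k=|A|=|B_0|$. Call the free leaves and the matched sources *exits*.

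Keep the paths that start in $A$ or end in $B_0$. If one ends at a sink $o$ matched to $s$, continue it backwards to $s$ along the paths of $\delta_{so}$, in proportion to their values. The total value continued from $o$ is at most $\eta q_o\le2\eta x_{so}$. Call the resulting walks *routes*. Their load $L$ satisfies
$$L\le(\delta-\delta')+2\eta\delta'\le\delta .$$
Each route starts in $A$ or at an exit, and ends in $B_0$ or at an exit. The routes from $s\in A$ have total value $q_s$, and those to $o\in B_0$ have total value $q_o$. Their sum $\xi_0$ therefore gives a move $(A,B_0,\xi_0)$ of gain $\sum_{o\in B_0}u_S(o)q_o$.

Any $\xi$ with $\|\xi-\xi_0\|\le\eta\|\delta\|$ has $\|\xi\|\le\|\delta-\delta'\|+3\eta\|\delta\|$. By (A.1), it satisfies
$$\sum_{\text{matched}}\|\delta_{so}\|^2+\|\xi\|^2\le(1+3\eta)^2\|\delta\|^2. \tag{A.2}$$
If $k\le1/\sigma$, the matched moves and $(A,B_0,\xi_0)$ prove the proposition. Assume now that $k>1/\sigma$.

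*Step 2: many sinks can be emptied.* Call $s\in A$ *loyal* to $o\in B_0$ if $x_{so}\ge(1-\eta)q_s$. A source is loyal to at most one sink. Hence the set $U\subseteq B_0$ of sinks with at most one loyal source has $|U|\ge k/2$.

Let $o\in U$. Its loyal source, if there is one, has $x_{so}<(1-\eta)q_o$, because $o$ is unmatched. The other routes to $o$ thus have total value at least $\eta q_o$. Send $q_o$ units from $o$ backwards along them, proportionally.

An amount of at most $x_{so}/\eta$ arrives at each $s\in A$ that is not loyal to $o$. Forward it proportionally along the routes from $s$ that do not end at $o$, whose total value exceeds $\eta q_s$.

We obtain a collection $\mathcal R_o$ of walks of total value $q_o$, leading from $o$ to exits and to $B_0\setminus\{o\}$. Let $L_o$ be its load. Summing over $o\in U$, each route is used backwards with factor at most $1/\eta$. A route from $s$ is used forwards with factor at most $\sum_ox_{so}/(\eta^2q_s)\le\eta^{-2}$. Hence
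$$\sum_{o\in U}L_o\le2\eta^{-2}\delta. \tag{A.3}$$

*Step 3: emptying a random set of sinks.* Put $\lambda=8\sigma=\eta^6/32$ and $m=\lfloor\lambda|U|\rfloor\ge2\sigma k$. Choose an $m$-element set $D_0\subseteq U$ uniformly at random. Let $D$ consist of those $o\in D_0$ for which at most half of the value of $\mathcal R_o$ ends in $D_0$. For each $o\in D$, keep the walks of $\mathcal R_o$ that end outside $D_0$, and rescale them to total value $q_o$. Let $\rho$ be the sum of all these walks.

A sink lies in $D_0$ with probability at most $\lambda$, also when conditioned on another sink lying in $D_0$. Markov's inequality gives $\mathbb E|D_0\setminus D|\le2\lambda m$. Also $|\rho|\le2\sum_{o\in D_0}L_o$. By (A.3), $|\rho|\le4\eta^{-2}\delta$ and $\mathbb E|\rho|\le4\lambda\eta^{-2}\delta$, so
$$\mathbb E\|\rho\|^2\le16\lambda\eta^{-4}\|\delta\|^2=\tfrac12\eta^2\|\delta\|^2 .$$
By Markov's inequality again, the three events
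$$|D|<m/2,\qquad\|\rho\|>\eta\|\delta\|,\qquad\sum_{o\in D}u_S(o)q_o>\eta\,\ell(\xi_0)$$
have probabilities at most $4\lambda$, $1/2$ and $\lambda/\eta$. These sum to less than $1$. Fix an outcome in which none occurs.

Set $B=B_0\setminus D$ and $\xi=\xi_0+\rho$. Then $|B|\le(1-\sigma)k$. Moreover $\partial\xi(s)=q_s$ on $A$, $\partial\xi(o)\le-q_o$ on $B$, and $\partial\xi=0$ at all other sinks. So $(A,B,\xi)$ is $\sigma$-slack, with gain at least $(1-\eta)\ell(\xi_0)$. Together with the matched moves and (A.2), this proves the proposition. $\square$

## Appendix B. Proofs for Subsection 4.1

Call a graph *$c$-separable* if each of its subgraphs with $N\ge2$ vertices has a set of at most $c\sqrt N$ vertices whose removal leaves components of at most $N/2$ vertices.

**Lemma 3.** Consider an orientation of a graph with no $\mathsf K_h$ minor. Let $A$ and $B$ be disjoint vertex sets, with no arc entering $A$ and none leaving $B$. Let $M\ge2$, and suppose that no vertex is both reachable from $M$ vertices of $A$ and able to reach $M$ vertices of $B$. Let $\Gamma$ be the graph on $A\cup B$ that joins $s\in A$ to $o\in B$ when $s$ reaches $o$. Then $\Gamma$ is $c_hM^2$-separable, where $c_h\ge1$ depends only on $h$.

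**Proof.** The hypotheses pass to subsets of $A$ and $B$, so it suffices to separate $\Gamma$ itself. Put $N=|A\cup B|$. Delete the vertices that lie on no directed walk from $A$ to $B$. Any deleted element of $A\cup B$ is isolated in $\Gamma$ and can be ignored.

Call a vertex *early* if it is not in $B$ and is reachable from fewer than $M$ vertices of $A$. Label it by the set of those vertices. Call every other vertex *late*, and label it by the set of vertices of $B$ that it reaches. All labels are nonempty and have fewer than $M$ elements.

A predecessor of an early vertex is early. A path from $s$ to $o$ therefore consists of early vertices with increasing labels containing $s$, followed by late vertices with decreasing labels containing $o$. Fix one such path for every edge $so$ of $\Gamma$.

We first bound the number of edges, by sampling in the manner of Clarkson and Shor [19]. Mark each element of $A\cup B$ independently with probability $1/M$. For a marked $t$, let $C_t$ be the set of vertices whose label contains $t$ and no other marked element. These sets are disjoint. Each is connected, because a directed path between $t$ and a vertex of $C_t$ stays in $C_t$ by monotonicity of the labels. Contracting them gives a minor, whose expected number of edges is at most $d_hN/M$ by (M1).

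For an edge $so$ of $\Gamma$, let $(v,w)$ be the arc at which its path passes from early to late. We have $v\in C_s$ and $w\in C_o$ with probability at least $M^{-2}(1-1/M)^{2(M-1)}\ge(eM)^{-2}$. In that case $so$ is an edge of the minor. Hence
$$|E(\Gamma)|\le e^2d_hMN.$$

Now take the union of the fixed paths, and contract every arc whose ends have equal labels. Each path shrinks to at most $2M$ nodes. We obtain a minor with at most $2e^2d_hM^2N$ labeled nodes. Weight each node by the number of vertices of $A\cup B$ contracted into it. By (M2) there is a separator $Z$ with $|Z|=O_h(M\sqrt N)$.

Let $X$ be the union of the labels of $Z$, so that $|X|=O_h(M^2\sqrt N)$. If $so$ is an edge of $\Gamma-X$, its path avoids $Z$, since every label on it contains $s$ or $o$. Thus every component of $\Gamma-X$ has at most $N/2$ vertices. $\square$

The next lemma is a form of Frederickson's division [20]. The lemma after it plays the role of the balancing steps in [13,21].

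**Lemma 4.** Let $c\ge1$ and $\sigma\in(0,1)$. A $c$-separable graph with $N_0$ vertices is a union of edge-disjoint subgraphs, called *pieces*, each with at most $r=\lceil(126c/\sigma)^2\rceil$ vertices, with the following property. If a vertex lying in several pieces is called *shared*, the numbers of shared vertices in the pieces sum to at most $\sigma N_0/4$.

**Proof.** Start from the whole graph. While a piece has $N>r$ vertices, remove a separator and sort the components into two sides of at most $2N/3$ vertices. Add the separator to both sides, giving its internal edges to the first. The new sizes satisfy $N_1,N_2\le3N/4$ and $N\le N_1+N_2\le N+c\sqrt N$. Hence
$$\sqrt{N_1}+\sqrt{N_2}\ge\sqrt{4N/3}\ge\tfrac87\sqrt N,$$
and the sum of $N-7c\sqrt N$ over all pieces does not increase.

If any split occurs, all final sizes $N_i$ are at least $r/4$. Then $(1-\sigma/9)\sum_iN_i\le N_0$, so $\sum_iN_i-N_0\le\sigma N_0/8$. The sum in the statement is at most twice this difference. $\square$

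**Lemma 5.** A finite list of integers in $[-r,r]$ with nonnegative sum can be partitioned into groups of at most $2r$ terms, each with nonnegative sum.

**Proof.** Append terms $-1$ until the sum is zero. Order the terms by taking a nonnegative one when the running sum is at most zero, and a negative one otherwise. All running sums, including the empty one, lie in $\{-r+1,\dots,r\}$. If there are more than $2r$ terms, two of the first $2r+1$ running sums coincide. This gives a nonempty zero-sum block of at most $2r$ terms. Remove it and repeat. Finally discard the appended terms. $\square$

**Proof of Proposition 2.** Put $k=|A|$. Let $r(M)\ge M$ be the piece size of Lemma 4 for $c=c_hM^2$. Define $J=\lceil4/(\eta\sigma)\rceil$ and, going downwards from $i=J$,
$$M_J=2,\qquad p_i=2\,r(M_i)^2,\qquad M_{i-1}=\lceil2p_i/\eta^2\rceil. \tag{B.1}$$
Both sequences decrease with $i$. We take $p=p_1$.

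Orient the edges so that $\xi\ge0$, and decompose $\xi$ into paths. No path ends in $A$, starts at a sink, or ends at a sink outside $B$. Call a path *one-sided* if it starts in $A$ or ends in $B$, but not both. Let $\xi^0$ be the sum of the paths from $A$ to $B$.

*Step 1: removing hubs.* A *hub of order $M$* consists of an agent $v$, directed paths to $v$ from $M$ distinct leaves of $A$, and directed paths from $v$ to $M$ distinct leaves of $B$. These $2M$ paths, its *legs*, carry a common positive value and may overlap. Their sum is a transfer.

Starting from $\xi^0$, run stages $i=1,\dots,J$. In stage $i$, as long as the support of the current flow contains a hub of order $M_i$, subtract it with the largest value that keeps the flow nonnegative. Each subtraction removes an edge from the support, so the stage ends. Let $\xi^i$ be the remainder. Its support satisfies the hypothesis of Lemma 3 with $M=M_i$.

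Let $\ell_i\ge0$ be the total gain of the hubs of stage $i$. Let $E_i$ be the set of $s\in A$ that emit more than $\eta q_s$ into those hubs. Then $\sum_i\ell_i\le\ell(\xi)$ and $\sum_i|E_i|\le k/\eta$. Fewer than half of the stages have $\ell_i>2\ell(\xi)/J$, and fewer than half have $|E_i|>2k/(\eta J)$. We can therefore fix a stage $i$ with
$$\ell_i\le\eta\,\ell(\xi),\qquad|E_i|\le\sigma k/2 .$$
The hubs of stage $i$ are discarded. We use only $\xi^i$, the one-sided paths and the hubs of earlier stages.

*Step 2: forming groups.* Apply Lemmas 3 and 4 to the reachability graph $\Gamma$ of $\xi^i$. It has at most $2k$ vertices, so the shared vertices, counted with multiplicity, number at most $\sigma k/2$. For a piece $P$, let $A_P$ be its unshared sources outside $E_i$, and let $B_P$ be all its sinks. Then
$$\sum_P\big(|A_P|-|B_P|\big)\ge k-|B|-\sigma k/2-\sigma k/2\ge0 .$$
Group the pieces by applying Lemma 5 to these differences. Let $A_j$ and $B_j$ be the unions of the sets $A_P$ and $B_P$ over group $j$. The sets $A_j$ are disjoint, and $|B_j|\le|A_j|\le p_i$. Choose subsets $B_j'\subseteq B_j$ that partition $B$.

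*Step 3: building the transfers.* Decompose $\xi^i$ into paths. Let $\psi_j$ be the sum of

- the paths of $\xi^i$ whose two ends form an edge of a piece in group $j$;
- the one-sided paths that start in $A_j$ or end in $B'_j$;
- the legs of earlier hubs that start in $A_j$ or end in $B'_j$.

No path or leg is used twice, so $\sum_j\|\psi_j\|^2\le\|\xi\|^2$ by (A.1).

The flow $\psi_j$ may be unbalanced at the centers of hubs. For an earlier hub $Z$, of order $M_Z\ge M_{i-1}$, let $\bar\alpha_Z$ be the average of its $M_Z$ incoming legs. Let $n_j(Z)$ be the number of its outgoing legs in $\psi_j$ minus the number of its incoming legs in $\psi_j$. Put
$$\chi_j=\sum_Zn_j(Z)\,\bar\alpha_Z,\qquad\phi_j=\psi_j+\chi_j .$$
(If $i=1$, the sum is empty.) The correction cancels the imbalance at each center, so $\phi_j$ is a transfer.

We have $|n_j(Z)|\le p_i$, $\sum_j|n_j(Z)|\le2M_Z$ and $\sum_ZM_Z\bar\alpha_Z\le\xi$. By (B.1),
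$$|\chi_j|\le\tfrac12\eta^2\xi,\qquad\sum_j|\chi_j|\le2\xi. \tag{B.2}$$
Hence $\sum_j\|\chi_j\|^2\le\eta^2\|\xi\|^2$. The triangle inequality gives $\sum_j\|\phi_j\|^2\le(1+\eta)^2\|\xi\|^2$.

Let $s\in A_j$. Since $s$ is unshared, $\psi_j$ contains everything that $s$ emits, except its legs of stage $i$. Since $s\notin E_i$, this gives $\partial\psi_j(s)\ge(1-\eta)q_s$. By (B.2) on the edge at $s$, we get $\partial\phi_j(s)\ge(1-2\eta)q_s$. The flow $\chi_j$ touches no sink, and $\psi_j$ touches only sinks in $B_j$. So $(A_j,B_j,\phi_j)$ is a move.

Finally, every path or leg that ends in $B$ is used exactly once, apart from the legs of stage $i$. Thus $\sum_j\ell(\phi_j)=\ell(\xi)-\ell_i\ge(1-\eta)\ell(\xi)$. $\square$

**Proof of Theorem 1.** Take $\eta=\epsilon/208$, $\sigma=\eta^6/256$, and $p\ge1/\sigma$ from (B.1). There $J=O(\epsilon^{-7})$ and $M_{i-1}=O_h(\epsilon^{-26}M_i^8)$, which gives the stated bound on $p$.

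Let $S$ be any set of size $K$, let $O$ be optimal, and put $\gamma(S)=F(S)-F(O)$. Apply Proposition 1, split each slack move by Proposition 2, and apply Lemma 2. We obtain
$$2(1-\eta)^2\ell(\delta)\le\frac{(1+\eta)^2(1+3\eta)^2}{1-2\eta}\|\delta\|^2+K\Delta_p(S).$$
For $\eta\le1/100$ this implies $2\ell(\delta)\le(1+13\eta)\|\delta\|^2+2K\Delta_p(S)$. By (3),
$$\gamma(S)\le\frac{\epsilon}{16}\|\delta\|^2+2K\Delta_p(S).$$

Put $Q=\min\{F(O),F(\emptyset)-F(O)\}$ if $\theta>0$, and $Q=F(O)$ if $\theta=0$. We have
$$\|\delta\|^2\le2F(S)+2F(O)=4F(O)+2\gamma(S).$$
If $\theta>0$, Lemma 1(e) and the triangle inequality also give $\|\delta\|^2\le4(F(\emptyset)-F(O))$. So $\|\delta\|^2\le4Q+2\gamma(S)$, and therefore
$$\gamma(S)\le\tfrac12\epsilon Q+4K\Delta_p(S). \tag{B.3}$$

For a $p$-stable set, $\Delta_p(S)=0$. In Algorithm 1, each iteration lowers $\gamma$ by $\Delta_p(S)$. By (B.3), the new value of $\gamma-\epsilon Q/2$ is at most $1-1/(4K)$ times the old one. Initially $a\gamma(S_0)/n\le\tau(S_0)$. Both for a $p$-stable set and for the output of the algorithm, we conclude that
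$$\tau(S)-\tau^\ast=\frac an\,\gamma(S)\le\frac{\epsilon\,aQ}{2n}+\frac{\epsilon}{2(n+1)} .$$

Since $aQ/n\le\tau^\ast-1$, the right side is at most $\epsilon\tau^\ast$. By (1), this also gives $\mathrm{sp}_0^\ast-\mathrm{sp}_0(S)\le\epsilon(1-\mathrm{sp}_0^\ast)$. For $\theta>0$, multiplying the last display by $n\theta/(n+1)$ and using Lemma 1(e) gives
$$\mathrm{sp}_0^\ast-\mathrm{sp}_0(S)\le\frac\epsilon2\cdot\frac{\theta aQ+1}{n+1}\le\epsilon\,\mathrm{sp}_0^\ast .$$
For $\theta=0$, every nonempty set has social power $1$. $\square$

## Appendix C. Proofs for Subsections 4.2 and 4.3

**Proof of Theorem 2.** Let $(A,B,\xi)$ be a $\sigma$-slack move, and define $\xi^0$ as in the proof of Proposition 2. We decompose $\xi^0$ by the standard uncrossing of planar flows.

Draw its support in the plane. At an agent $v$ that still has arcs, some incoming arc $(x,v)$ and some outgoing arc $(v,y)$ are consecutive around $v$. Subtract the smaller of their values from both, and draw alongside them a new arc $(x,y)$ with that value. Delete loops and arcs of value zero. The drawing stays planar, net outflows are unchanged, and the degree of $v$ drops.

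Isolate the agents one at a time in this way. Each remaining arc goes from $A$ to $B$ and represents a directed walk in the original network. These walks sum to at most $\xi^0$ and have the same net outflows as $\xi^0$. The graph $\Gamma$ of their pairs of ends is planar, so it is $5^{3/2}$-separable by (M2).

Repeat Steps 2 and 3 of the proof of Proposition 2 with this graph and these walks, with no hubs and $E_i=\emptyset$. The result is a disjoint family of moves with tolerance zero and size $O(\sigma^{-4})$, satisfying
$$\sum_j\ell(\phi_j)=\ell(\xi),\qquad\sum_j\|\phi_j\|^2\le\|\xi\|^2 .$$
Using this in place of Proposition 2 in the proof of Theorem 1 proves (b).

In (a), the move $(S\setminus O,\,O\setminus S,\,\delta)$ is itself $\sigma$-slack. Lemma 2 with $\eta=0$ gives $2\ell(\delta)\le\|\delta\|^2$. Hence $F(S)\le F(O)$ by (3). $\square$

**Proof of Theorem 3.** Fix $\nu\in(0,1)$ and an integer $m\ge p/\nu^2$, and set $K=m$. Choose $\mathcal G\in\mathcal C$ with a $\mathsf K_{2m}$ minor. Since $\mathcal G$ is connected, its vertices can be partitioned into connected blocks $X_1,\dots,X_m,Y_1,\dots,Y_m$, with an edge between every $X_i$ and every $Y_j$. Select one such edge for each pair.

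Spread population weight $1$ evenly over each $X_i$, and weight $\nu$ over each $Y_j$. We leave $\boldsymbol\mu$ unnormalized, so that Lemma 1(c) reads $\tau=1+aF/(m(1+\nu))$. Define $W$ on the edges of $\mathcal G$ by
$$a\mu_vW_{vw}=c_{vw}:=\begin{cases}\sqrt\theta&\text{inside a block},\\ \theta/(\nu m)&\text{on a selected edge},\\ \theta^2&\text{otherwise}.\end{cases}$$
For small $\theta>0$, self-weights complete $W$ to a stochastic matrix, and Assumption 1 holds.

The system (2) is symmetric and positive definite in $\mathbf u$. Therefore
$$\theta F(S)=\max_{\mathbf z}\Big[\sum_v\mu_v(2z_v-z_v^2)-\sum_{vw}\frac{c_{vw}}\theta(z_v-z_w)^2-\frac{\omega}{\theta(1-\omega)}\sum_{v\in S}\mu_vz_v^2\Big].$$
For $\omega=1$, the last term is read as the constraint $\mathbf z=0$ on $S$. As $\theta\to0$ the maximizers stay bounded. Their limit points are constant on blocks and vanish on the blocks that meet $S$. Every vector of this form is also admissible for each $\theta$. Hence $\theta F(S)$ tends to
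$$\Phi(S)=\max_{\mathbf x,\mathbf y}\Big[\sum_i(2x_i-x_i^2)+\nu\sum_j(2y_j-y_j^2)-\frac1{\nu m}\sum_{i,j}(x_i-y_j)^2\Big],$$
where the variable of each block meeting $S$ is fixed at zero.

If $S$ meets every $Y_j$, then $\Phi(S)=m\nu/(1+\nu)$. If $O$ meets every $X_i$, then $\Phi(O)=m\nu^3/(1+\nu^2)$.

Suppose that a set $S'$ of size $m$ misses exactly $k$ of the blocks $Y_j$, where $1\le k\le p$. It meets at most $k$ of the blocks $X_i$. Set $x_i=0$ on $k$ indices that include these, and $x_i=\nu/(1+\nu)$ on the rest. Set $y_j=y:=\nu/(1+\nu^2)$ on the missed blocks. This gives
$$\Phi(S')\ge\frac{(m-k)\nu}{1+\nu}+k\Big[2y\Big(\nu+\frac{1-k/m}{1+\nu}\Big)-\Big(\nu+\frac1\nu\Big)y^2\Big].$$
Since $k/m\le\nu^2$, the factor multiplying $2y$ is at least $1$. The square bracket is therefore at least $y>\nu/(1+\nu)$. So $\Phi(S')>m\nu/(1+\nu)$.

Let $S$ minimize $\tau$ among the sets of size $m$ that meet every $Y_j$. Each of its $p$-neighbors either meets every $Y_j$ or is of the type just considered. Thus $S$ is $p$-stable for all sufficiently small $\theta$. Moreover,
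$$\lim_{\theta\to0}\frac{\tau(S)}{\tau(O)}=\frac{1+\nu^2}{\nu^2(1+\nu)},$$
which exceeds $\Lambda$ for small $\nu$. This proves (a).

For $\nu=1/2$, we have $\theta\tau(S)\to2/9$ and $\theta\tau(O)\to1/15$. By (1), and since $n\ge2m$, the ratio $\mathrm{sp}_0(S)/\mathrm{sp}_0(O)$ tends to $(7/9)/(14/15)=5/6$ as first $\theta\to0$ and then $m\to\infty$. This proves (b).

If all connected graphs are available, take $1/\nu$ to be an integer, $|X_i|=1/\nu$ and $|Y_j|=1$. The population weights are then uniform. $\square$
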